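# On Perfect Clustering of Finitely Many Gaussian Curves: A Fourth-Power Hájek–Feldman Dichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cuesta-Albertos and Dutta showed that the Mahalanobis distances between finitely many curves separate some mutually singular Gaussian populations without error. We determine how far these distances can go. Let $\Delta$ be the difference of two covariance operators, written in the standardized principal components of their mixture. The Hájek–Feldman theorem involves the series $\sum_{i,j}\Delta_{ij}^2$. We show that clustering from distances is governed instead by $\sum_i\Delta_{ii}^2+\sum_{i\ne j}\Delta_{ij}^4$. If this series diverges, two curves per population give zero error. If it converges, no constant limit of polynomial tail statistics depends on the labels. Under a spectral condition, the laws of the distances under different labelings are then equivalent, for any number of curves. We also construct a rule that uses neither the component parameters nor their number, and that never splits a Gaussian population. It has zero error when the Hájek–Feldman partial sums grow at least like $f(d)$, provided $\sum_d f(d)^2/d^3=\infty$. If this sum is finite, no rule of any kind beats guessing in the worst case.

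## 1 Introduction

Let $\mathbb H=L^2[0,1]$, and let $\sum_{h=1}^J\pi_h\mathbb P_h$ be a mixture of Gaussian distributions on $\mathbb H$, with weights $\pi_h>0$, means $\mu_h$ and covariances $\Sigma_h$. Write $\mu$ and $\Sigma$ for the mean and the covariance of the mixture. We assume that the pooled covariance $\Sigma$ has infinitely many positive eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$, with eigenfunctions $\phi_i$. The scaled Mahalanobis distances are
$$D_d(x,y)=\frac1d\sum_{i=1}^d\frac{\langle x-y,\phi_i\rangle^2}{\lambda_i},\qquad d\ge1. \tag{1}$$
We observe a fixed number $N$ of curves and want to group them by population with probability one.

By the Hájek–Feldman theorem, two Gaussian distributions are equivalent or mutually singular. In the second case an error-free rule exists, but it depends on both distributions. Cuesta-Albertos and Dutta (2016) sought to read singularity from the distances (1) between the data points. They proved that, for curves from $\mathbb P_h$ and $\mathbb P_k$, $D_d$ converges to $\tau_h+\tau_k$, where $\tau_h$ is the limiting average variance of the standardized scores under $\mathbb P_h$, assumed to exist. This gives perfect clustering when the $\tau_h$ differ. They pointed out that some singular pairs are missed, among them all pairs with a common covariance.

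Which singularities can finitely many curves reveal through these distances? Our main result, Theorem 2.1, is a Hájek–Feldman dichotomy for Gaussian sequences whose coordinates are known only up to sign. It applies because (1) does not change when $\phi_i$ is replaced by $-\phi_i$. The Hilbert–Schmidt norm of the classical criterion is replaced by
$$S(B)=\sum_iB_{ii}^2+\sum_{i\ne j}B_{ij}^4. \tag{2}$$
For two populations satisfying a spectral condition, this yields a necessary and sufficient condition for perfect classification and clustering from distances (Theorems 2.2 and 2.3). It also yields a limit on all procedures, whether or not they use distances. When the components are unknown, it is not enough that the Hájek–Feldman sums diverge. Growth of order $d/\sqrt{\log d}$ suffices for zero error, while growth of order $d/(\log d)^{1/2+\epsilon}$ does not (Theorem 3.2).

Earlier work on perfect discrimination of curves takes the distributions as known or lets the sample size grow. See Delaigle and Hall (2012), Berrendero et al. (2018), Delaigle et al. (2019) and Torrecilla et al. (2020). Vidal (2026) describes singularity under mean shifts through population moment operators. For fixed $N$, the results of Hall et al. (2005), Terada (2013) and Sarkar and Ghosh (2020) rest on laws of large numbers across coordinates. They require differences in location, average variance or one-dimensional marginals. Our rules also work when every score is standard normal in both populations.

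Squared inner products are a known way to detect covariance differences in large samples (Li and Chen, 2012; Cai and Ma, 2013; Couillet and Benaych-Georges, 2016), and our quartic statistics are of that type. Cai and Ma find that the smallest detectable squared Frobenius distance in dimension $d$ is of order $d/N$. We get below order $d$ with $N$ fixed because the projections of a curve are nested, so that small contributions from all scales add up.

The exponent four is classical for a *mean* sequence with random signs (Ingster and Suslina, 2003), where the mixture is a product measure. For covariances the likelihood ratio is an Ising partition function, and the main difficulty is to control it uniformly in the dimension. We do so through a random characteristic polynomial. Its orthogonal expansion follows Bordenave et al. (2022), and Jensen's formula was applied to such polynomials by Mohanty and Rajaraman (2025). We combine these tools with the van der Waerden inequality to bound negative moments.

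Section 2 describes the information contained in the distances. Section 3 deals with unknown distributions. All proofs are in the Appendix.

We write $\|B\|$ for the operator norm on $\ell^2$, and $|\cdot|$ for the Euclidean norm of a vector or the Frobenius norm of a matrix. The entrywise product is $A\circ B$, and $\mathrm{TV}$ is the total variation distance. The matrix $B^{>n}$ is $B$ with its first $n$ rows and columns set to zero. The essential norm $\|B\|_e=\lim_n\|B^{>n}\|$ is unchanged by compact perturbations.

## 2 Transformation with Known Distributions

Let $X^1,\dots,X^N$ be independent Gaussian sequences, where $X^a$ has mean $m_a\in\ell^2$ and covariance $I+B_a$, with $B_a$ bounded on $\ell^2$. Let $P$ be their joint law, and let $G$ be this law when all $m_a$ and $B_a$ vanish.

A sequence $s\in\{-1,1\}^{\mathbb N}$ acts by $X_i^a\mapsto s_iX_i^a$, with the same signs for every $a$. Call a function *even* if it is invariant under all these maps. Let $\bar P$ be the law obtained from $P$ by applying independent uniform signs. Even functions have the same distribution under $P$ and $\bar P$.

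**Theorem 2.1.**

*(a) If $S(B_a)=\infty$ for some $a$, then $\bar P$ and $G$ are mutually singular.*

*Suppose now that $S(B_a)<\infty$ for every $a$.*

*(b) For each $\nu$ there is a sequence $\delta_n\to0$ such that*
$$|E_Pp^2-E_Gp^2|\le\delta_nE_Gp^2$$
*for every even polynomial $p$ of degree at most $\nu$ in the coordinates with $i>n$.*

*(c) If $\|B_a\|_e<1$ for every $a$, the total variation distance between the laws of $(X^a_i)_{a\le N,\,i>n}$ under $\bar P$ and $G$ tends to zero. If also $I+B_a\ge cI$ for some $c>0$ and every $a$, then $\bar P$ and $G$ are equivalent.*

**Remark 2.1.1.** No independence, sparsity or mixing is assumed across coordinates. Proposition A.4 gives a quantitative version that does not depend on the dimension.

To apply the theorem, define the scores $\xi_i=\langle Z-\mu,\phi_i\rangle/\sqrt{\lambda_i}$ of a curve $Z$. Let $m_h$ and $A_h$ be their mean and covariance under $\mathbb P_h$. Then
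$$\sum_h\pi_h(A_h+m_hm_h^T)=I, \tag{3}$$
so $m_h\in\ell^2$ and $A_h$ is bounded. Put $\Delta^{hk}=A_h-A_k$, and write $\Delta=\Delta^{12}$ when $J=2$.

A *labeling* is a vector $\ell\in\{1,\dots,J\}^N$. Under $\ell$, the curves $Z_a\sim\mathbb P_{\ell_a}$ are independent. The labeling is *proper* if no population occurs exactly once. Let $\mathcal D$ be the array of all $D_d(Z_a,Z_b)$ with $d\ge1$ and $a,b\le N$. It carries the same information as the increments
$$U_i^{ab}=iD_i(Z_a,Z_b)-(i-1)D_{i-1}(Z_a,Z_b)=(\xi_i^a-\xi_i^b)^2 .$$

Some of our negative results use the following assumptions. The positive results use neither.

- **A.1** $\|A_h-I\|_e<1$ for every $h$.
- **A.2** $\Sigma_h\ge c\Sigma$ for some $c>0$ and every $h$.

Under A.2, $\mathbb P_1$ and $\mathbb P_2$ are singular exactly when $\sum_{i,j}\Delta_{ij}^2=\infty$.

**Remark 2.1.2.** Let $J=2$. By (3), up to finite-rank terms, $A_1-I=\pi_2\Delta$ and $A_2-I=-\pi_1\Delta$. So A.1 holds whenever $\Delta$ is compact. If $C^{-1}\Sigma_1\le\Sigma_2\le C\Sigma_1$, the essential spectrum of $A_1$ lies between $(\pi_1+C\pi_2)^{-1}$ and $(\pi_1+\pi_2/C)^{-1}$, and symmetrically for $A_2$. In that case A.1 holds if $C\le2$ or if $\pi_1=\pi_2$. In particular, for balanced mixtures A.1 follows from A.2.

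### 2.1 Application I: Supervised Classification

Suppose that $Z_1,\dots,Z_{N-1}$ have known labels, with at least two curves from each of two populations, and that $Z_N$ is to be classified.

**Theorem 2.2.** *If $S(\Delta)=\infty$, some classifier based on $\mathcal D$ has misclassification probability zero. If $S(\Delta)<\infty$ and A.1 and A.2 hold, any classifier based on $\mathcal D$ that is almost surely right on one population is almost surely wrong on the other.*

Under A.1 and A.2, therefore, either four training curves give perfect classification from distances, or no finite number does.

### 2.2 Application II: Unsupervised Classification

Following the pattern of Baxter (1956), call $(p_n)$ a *Baxter sequence* if the $p_n$ are polynomials of bounded degree in the increments $U_i^{ab}$, and the smallest index $i$ occurring in $p_n$ tends to infinity. Up to negligible terms, $(D_d(Z_a,Z_b))_d$ is such a sequence.

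**Theorem 2.3.** *Fix $N$.*

*(a) If $S(\Delta^{hk})=\infty$ for all $h\ne k$, there is a measurable function of $\mathcal D$ which, under every proper labeling, equals the true partition almost surely.*

*Suppose now that $S(\Delta^{hk})<\infty$ for all $h,k$.*

*(b) A Baxter sequence that converges in probability to a constant under one labeling converges to the same constant under every labeling.*

*(c) Under A.1, the total variation distance between the laws of $(U_i^{ab})_{a,b\le N,\,i>n}$ under any two labelings tends to zero. Under A.1 and A.2, the laws of $\mathcal D$ under all labelings are equivalent.*

For $J=2$ the two cases are complementary. Hence, under A.1 and A.2, for every $N\ge4$,
$$\text{the distances give perfect clustering}\iff\sum_i\Delta_{ii}^2+\sum_{i\ne j}\Delta_{ij}^4=\infty .$$
The proof of (a) produces Baxter sequences of degree at most two whose constant limits depend on the labels. So for methods based on such limits, the criterion is exact without A.1 or A.2.

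**Remark 2.3.1.** If $\Sigma_1=\Sigma_2$, then $\Delta=0$ and A.1 holds, whatever the means. By (c), any limit in distribution of the matrices
$$\Big(\big(\textstyle\sum_{i\le d}c_iU_i^{ab}-\alpha_d\big)/\beta_d\Big)_{a\ne b},\qquad\beta_d\to\infty,$$
is the same for all labelings. The choice $c_i=\lambda_i^{1-r}$ gives the modified distance proposed by Cuesta-Albertos and Dutta for location problems. No limit of this kind can separate the populations, for any $r$.

**Remark 2.3.2.** Part (c) needs some assumption. Take equal weights, zero means, $A_1=I-\Pi$ and $A_2=I+\Pi$, where $\Pi$ projects onto the sequences that are constant on dyadic blocks. Then $S(\Delta)<\infty$ and $\|A_h-I\|_e=1$. If $Z_a$ and $Z_b$ both come from $\mathbb P_1$, some signed sum of the $(U_i^{ab})^{1/2}$ vanishes on every block. For other pairs this has probability zero.

We do not know whether A.2 alone suffices in (c) for unequal weights. Nor do we have an exact criterion when $J\ge3$ and only some of the $S(\Delta^{hk})$ are infinite.

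#### 2.2.1 Examples

**I.** Mix with equal weights the processes $\int_0^t(1\pm\theta\cos\pi u)^{1/2}\,dW(u)$, where $W$ is Brownian motion and $0<\theta<1$. The pooled covariance is Brownian, and $\xi_i=\sqrt2\int_0^1\cos((i-\frac12)\pi t)\,dZ(t)$. Hence $\Delta_{ij}=\theta$ if $|i-j|=1$ or $i=j=1$, and $\Delta_{ij}=0$ otherwise. Every distance $D_d$ between two different curves tends to $2$. Yet $S(\Delta)=\infty$, so the sequence of distances determines the partition.

**II.** For $r\ge1$, let $H_r$ be an orthogonal matrix of order $2^{r-1}$ with entries $\pm2^{-(r-1)/2}$. Given $t_r\in[0,1]$, let $\Delta$ consist of the diagonal blocks
$$t_r\begin{pmatrix}0&H_r\\H_r^T&0\end{pmatrix}\quad\text{on the indices }2^r<i\le2^{r+1}. \tag{4}$$
Take equal weights, zero means, $A_1=I+\Delta/2$ and $A_2=I-\Delta/2$. Then A.1 and A.2 hold, all scores are standard normal, and
$$\sum_{i,j}\Delta_{ij}^2=\sum_r2^rt_r^2,\qquad S(\Delta)=2\sum_rt_r^4 .$$
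For $t_r=r^{-\beta}$, the populations are singular for every $\beta\ge0$. The distances cluster them perfectly if and only if $\beta\le1/4$.

## 3 Transformation with Unknown Distributions

The rule in Theorem 2.3(a) is tuned to the matrices $\Delta^{hk}$. We now remove this dependence, keeping $N$ fixed.

### 3.1 A Rule that Never Splits a Population

A *contrast* is a sequence $q=(q_n)$, where each $q_n$ is a polynomial of degree at most four in finitely many continuous linear functionals of four curves. We say that $q$ *separates* $Z_a$ and $Z_b$ if, possibly after interchanging $a$ and $b$, there are distinct $u,v\notin\{a,b\}$ with
$$n\,|q_n(Z_a,Z_b,Z_u,Z_v)|<|q_n(Z_b,Z_a,Z_u,Z_v)|\quad\text{for all large }n. \tag{5}$$
Given a countable family $\mathcal Q$ of contrasts, join two curves when no member of $\mathcal Q$ separates them. Let $\Psi_{\mathcal Q}$ be the partition into connected components.

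**Theorem 3.1.** *Let $Z_1,\dots,Z_N$ be independent curves with arbitrary Gaussian distributions, and let $\mathcal Q$ be countable. Almost surely, no two curves with the same distribution are separated.*

So a useless contrast does no harm, and countably many can be tried at once.

### 3.2 The Threshold for Perfect Clustering

Let $\psi=(\psi_i)$ be a sequence in $\mathbb H$. In this subsection the scores are $\xi_i=\langle Z,\psi_i\rangle$. The matrices $\Delta^{hk}$ and the distances $D_d(x,y)=d^{-1}\sum_{i\le d}\langle x-y,\psi_i\rangle^2$ refer to these scores. The *principal coordinates* $\psi_i=\phi_i/\sqrt{\lambda_i}$ give back (1).

Let $f$ be nondecreasing, with $0<f(d)\le d$. Let $\mathcal M(\psi,f)$ be the class of finite Gaussian mixtures for which the pooled covariance matrix of the scores is bounded on $\ell^2$ and
$$\liminf_{d\to\infty}\frac1{f(d)}\sum_{i,j\le d}(\Delta^{hk}_{ij})^2>0\quad\text{for all }h\ne k. \tag{6}$$
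Boundedness is automatic in principal coordinates. Define
$$T_K(a,b;u,v)=\sum_{r=1}^Kf(2^r)\big[D_{2^r}(Z_a,Z_v)+D_{2^r}(Z_b,Z_u)-D_{2^r}(Z_a,Z_u)-D_{2^r}(Z_b,Z_v)\big]^2 .$$

**Theorem 3.2.**

*(a) Suppose that $\sum_df(d)^2/d^3=\infty$. Let $K_n$ be the first $K$ with $\sum_{r\le K}4^{-r}f(2^r)^2\ge n^8$, and let $\mathcal Q$ be any countable family containing the contrast*
$$q_n(Z_a,Z_b,Z_u,Z_v)=T_{K_n}(a,v;b,u)-T_{K_n}(a,b;u,v).$$
*For every mixture in $\mathcal M(\psi,f)$ and every proper labeling, $\Psi_{\mathcal Q}$ is almost surely the true partition.*

*(b) Suppose that $\sum_df(d)^2/d^3<\infty$. Fix a covariance $\Sigma$ of infinite rank with principal coordinates $\psi$, an integer $N$, two labelings in $\{1,2\}^N$, and $\delta>0$. For every test between these labelings based on the whole curves, there is a mixture in $\mathcal M(\psi,f)$ with pooled covariance $\Sigma$ for which the two error probabilities add up to at least $1-\delta$.*

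**Remark 3.2.1.** The labelings in (b) may differ in a single curve, so a finite training sample does not help. In (a), $\Sigma$ need not be known. It is enough that the mixture belong to one of countably many chosen classes $\mathcal M(\psi,f)$ for which the series diverges.

**Remark 3.2.2.** If $\tau_h\ne\tau_k$, the Cauchy–Schwarz inequality gives (6) with $f(d)=d$. For proper labelings, part (a) thus covers all the mixtures clustered by Cuesta-Albertos and Dutta, as well as Example I. It also returns the number of populations in the sample, for any $J$. Their estimate of that number converges to the rank of the matrix with entries $(\tau_{\ell_a}-\tau_{\ell_b})^2$, and this rank is never more than three.

## Appendix: Proofs and Mathematical Details

We use four known results.

**(F1)** If $p$ is a polynomial of degree at most $\nu$ in a Gaussian vector, then $Ep^4\le9^\nu(Ep^2)^2$ (hypercontractivity; Janson, 1997).

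**(F2)** If also $Ep^2>0$, then $\Pr\{|p|\le t(Ep^2)^{1/2}\}\le C\nu t^{1/\nu}$ for all $t>0$, with $C$ absolute (Carbery and Wright, 2001).

**(F3)** A nonnegative $k\times k$ matrix $W$ satisfies
$$\operatorname{per}W\ge\frac{k!}{k^k}\inf_{x_1,\dots,x_k>0}\frac{\prod_i(Wx)_i}{\prod_ix_i}.$$
This is the van der Waerden inequality of Egorychev and Falikman, in the form given by Gurvits (2008).

**(F4)** Let two Gaussian laws on $\mathbb R^{\mathbb N}$ have means in $\ell^2$ and covariances that are bounded and boundedly invertible on $\ell^2$. They are equivalent if the covariances differ by a Hilbert–Schmidt operator, and singular otherwise (Hájek–Feldman; see Bogachev, 1998).

### A. Proof of Theorem 2.1

In the first three lemmas, all matrices are finite, and $B_\Lambda$ is the principal submatrix of $B$ indexed by $\Lambda$.

**Lemma A.1.** *Let $B$ be symmetric with $\|B\|\le1$. Let $R\ge1$ and $t=eR^2$. If $tS(B)^{1/2}\le1/2$, then*
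$$\sum_{\Lambda\ne\emptyset}R^{2|\Lambda|}(\det B_\Lambda)^2\le4t^2S(B).$$

*Proof.* Put $W=B\circ B$ and $S=S(B)$. Multiply the $j$th column of $B_\Lambda$ by $\sqrt{x_j}$ and apply Hadamard's inequality to the rows. This gives
$$(\det B_\Lambda)^2\prod_jx_j\le\prod_i(W_\Lambda x)_i$$
for all positive $x$. By (F3) and $k^k/k!\le e^k$,
$$(\det B_\Lambda)^2\le e^{|\Lambda|}\operatorname{per}W_\Lambda .$$

Give a directed cycle $c$ of length $k$ the weight $\omega(c)=t^k\prod_{(i,j)\in c}W_{ij}$. A permutation of a subset is a collection of disjoint cycles. Dropping the disjointness,
$$\sum_\Lambda t^{|\Lambda|}\operatorname{per}W_\Lambda\le\prod_c(1+\omega(c))\le\exp\Big(\sum_{k\ge1}\frac{t^k}k\operatorname{tr}W^k\Big),$$
where the empty set contributes $1$.

We have $\operatorname{tr}W\le S$. Since $|B_{ii}|\le1$, also $|W|^2\le S$, and so $\operatorname{tr}W^k\le S^{k/2}$ for $k\ge2$. The exponent is therefore at most $tS+t^2S\le2t^2S\le1/2$. Finally, $e^x-1\le2x$ on $[0,1/2]$. ∎

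The next lemma turns an upper bound on a large circle into a lower bound at the point $1$. What matters is that its constant tends to zero with growing radius.

**Lemma A.2.** *Let $0<\rho<1$ and $R>1/\rho$. Let $g$ be a polynomial with $g(0)=1$ and no zeros in $|z|<1/\rho$. Write $\int$ for the average over $|z|=R$. Then*
$$-\log|g(1)|\le\eta\int\log^+|g|,\qquad\eta=\frac4{R-1}+\frac\kappa{\log(\rho R)},\qquad\kappa=\log\frac{1+\rho}{1-\rho}.$$

*Proof.* Put $T=\int\log^+|g|$, and let $\zeta_j$ be the zeros in $|z|<R$. Jensen's formula gives
$$0\le\sum_j\log\frac R{|\zeta_j|}=\int\log|g|\le T. \tag{7}$$
In particular, $\int\big|\log|g|\big|\le2T$.

Let $k(z)=(R^2-1)/|z-1|^2$ be the Poisson kernel at $1$. On the circle, $|k-1|\le2/(R-1)$. Subtracting the Poisson–Jensen formulas at $0$ and at $1$, we obtain
$$-\log|g(1)|=-\int(k-1)\log|g|+\sum_ju(\zeta_j),$$
where $u(\zeta)=\log|1-\bar\zeta/R^2|-\log|1-1/\zeta|$. The first term is at most $4T/(R-1)$.

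The function $u$ is harmonic on the annulus $1/\rho\le|\zeta|\le R$. It vanishes on the outer circle and is at most $\kappa$ on the inner one. By the maximum principle,
$$u(\zeta)\le\kappa\,\frac{\log(R/|\zeta|)}{\log(\rho R)}.$$
Summing over the zeros and using (7) completes the proof. ∎

**Lemma A.3.** *Given $N$ and $0<\rho<1$, there are $\epsilon,C>0$ with the following property. If $B$ is symmetric, $\|B\|\le\rho$ and $S(B)\le\epsilon$, and $\sigma$ is a diagonal matrix of independent uniform signs, then*
$$E\det(I-B\sigma)^{-N}\le1+CS(B)^{1/2}.$$

*Proof.* Choose $R$ so large that $\eta\le1/N$ in Lemma A.2. Put $t=eR^2$ and $\epsilon=1/(4t^2)$. The polynomial
$$g(z)=\det(I-zB\sigma)=\sum_\Lambda(-z)^{|\Lambda|}\det B_\Lambda\prod_{i\in\Lambda}\sigma_i$$
has no zeros in $|z|<1/\rho$, so $g(1)>0$. By Lemma A.2 and convexity of the exponential,
$$g(1)^{-N}\le\exp\int\log^+|g|\le\int\max(1,|g|)\le1+\int|g-1| .$$
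The products $\prod_{i\in\Lambda}\sigma_i$ are orthonormal. So Lemma A.1 gives $E|g(z)-1|^2\le4t^2S(B)$ for $|z|=R$. The claim follows with $C=2t$. ∎

**Proposition A.4.** *In the setting of Theorem 2.1, suppose that $\|B_a\|\le\rho<1$ for every $a$. Then*
$$\mathrm{TV}(\bar P,G)\le C(N,\rho)\sum_a\big(S(B_a)^{1/4}+|m_a|\big).$$
*If every $m_a=0$ and every $S(B_a)\le\epsilon$, with $\epsilon$ as in Lemma A.3, then $\bar P\ll G$.*

*Proof.* By enlarging the constant, we may assume that every $S(B_a)\le\epsilon$. Suppose first that the means vanish, and restrict to the first $d$ coordinates. This increases neither $\|B_a\|$ nor $S(B_a)$.

Let $p_A$ be the $N(0,A)$ density. If $A=I+B$ and $A'=I+B'$ with $\|B\|,\|B'\|<1$, then $A^{-1}+A'^{-1}-I$ is positive definite, and
$$\int\frac{p_Ap_{A'}}{p_I}=\big[\det A\,\det(A^{-1}+A'^{-1}-I)\det A'\big]^{-1/2}=\det(I-BB')^{-1/2}.$$
Take $B=sB_as$ and $B'=s'B_as'$, with independent diagonal sign matrices $s,s'$. Then $BB'$ is similar to $(B_a\sigma)^2$, where $\sigma=ss'$ is again uniform. Hence the likelihood ratio $L_d$ of $\bar P$ to $G$ on the first $d$ coordinates satisfies
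$$E_GL_d^2=E\prod_{a=1}^N\det(I-B_a\sigma)^{-1/2}\det(I+B_a\sigma)^{-1/2}.$$
Apply Hölder's inequality to the $2N$ factors, and use that $-\sigma$ has the law of $\sigma$. By Lemma A.3,
$$E_GL_d^2\le\prod_a\big[E\det(I-B_a\sigma)^{-N}\big]^{1/N}\le1+C\max_aS(B_a)^{1/2}.$$
Thus $(L_d)$ is a martingale bounded in $L^2(G)$. It follows that $\bar P\ll G$ and that $\mathrm{TV}(\bar P,G)\le\frac12\sup_d(E_GL_d^2-1)^{1/2}$.

Restoring the means changes $P$ by at most $\frac12(1-\rho)^{-1/2}\sum_a|m_a|$ in total variation. Applying random signs cannot increase this. ∎

**Proof of (c).** Let $P^{(n)}$ have zero means and covariances $I+B_a^{>n}$. For large $n$, all $\|B_a^{>n}\|$ are below a fixed $\rho<1$. Also $S(B_a^{>n})\to0$ and $\sum_{i>n}m_{a,i}^2\to0$. Proposition A.4 now gives the first assertion. It also gives $\mathrm{TV}(\bar P^{(n)},G)\to0$, and $\bar P^{(n)}\ll G$ for large $n$.

Suppose that $I+B_a\ge cI$. Since $B_a-B_a^{>n}$ has finite rank, (F4) shows that $P$ and $P^{(n)}$ are equivalent for large $n$. Averaging over signs, so are $\bar P$ and $\bar P^{(n)}$. Hence $\bar P\ll G$. Conversely, if $\bar P(E)=0$, then $\bar P^{(n)}(E)=0$ for all large $n$. Therefore $G(E)\le\mathrm{TV}(\bar P^{(n)},G)\to0$. ∎

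**Proof of (b).** For $|t|\le1$, let $P_t$ have means $tm_a$ and covariances $I+t^2B_a$. By Wick's formula, $F(t)=E_{P_t}p^2$ is a polynomial in $t$ of degree at most $2\nu$. Choose $t_0\in(0,1]$ with $t_0^2\max_a\|B_a\|\le1/2$.

By Proposition A.4, the laws of the coordinates $i>n$ under $\bar P_t$ and $G$ are within some $\epsilon_n\to0$ in total variation, uniformly in $|t|\le t_0$. As $p$ is even, the Cauchy–Schwarz inequality and (F1) give
$$|F(t)-F(0)|\le(2\epsilon_n)^{1/2}\big(E_{P_t}p^4+E_Gp^4\big)^{1/2}\le3^\nu(2\epsilon_n)^{1/2}\big(F(t)+F(0)\big).$$
For large $n$, this yields $\sup_{|t|\le t_0}|F(t)-F(0)|\le C_\nu\epsilon_n^{1/2}F(0)$. All norms on the polynomials of degree at most $2\nu$ are equivalent. Hence
$$|F(1)-F(0)|\le C_{\nu,t_0}\,\epsilon_n^{1/2}F(0).$$
For the finitely many remaining $n$, we allow $\delta_n=\infty$. ∎

For part (a), and again below, we need a variance bound. Let $x$ be Gaussian with mean $m$, covariance $A$ and second-moment matrix $M=A+mm^T\le\kappa I$. For symmetric $V$,
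$$\operatorname{Var}(x^TVx)=2\operatorname{tr}(VAVA)+4m^TVAVm\le2\operatorname{tr}(VMVM)\le2\kappa^2|V|^2. \tag{8}$$

**Proof of (a).** Drop the index $a$, and put $z_i=X_i^2-1$.

If $\sum_iB_{ii}^2=\infty$, take $w_i=B_{ii}1_{\{i\le d\}}$ and $p=\sum_iw_iz_i$. Then $E_Gp=0$ and $E_Pp=|w|^2+O(|w|)$. By (8), both variances are $O(|w|^2)$.

Otherwise, the sequence $e_i=E_Pz_i$ belongs to $\ell^2$. Take $w_{ij}=B_{ij}^21_{\{i\ne j;\ i,j\le d\}}$ and $p=\sum_{i,j}w_{ij}z_iz_j$. For $i\ne j$,
$$E_Pz_iz_j=2B_{ij}^2+4B_{ij}m_im_j+e_ie_j .$$
So $E_Gp=0$ and $E_Pp=2|w|^2+O(|w|)$. Under either law, the Gaussian Poincaré inequality, (F1) and (8) give
$$\operatorname{Var}p\le C\sum_iE\big[X_i^2(wz)_i^2\big]\le C'\sum_iE(wz)_i^2\le C''|w|^2 .$$

In both cases $|w|\to\infty$ with $d$. The even statistics $p/|w|^2$ thus converge in $L^2$ to different constants under $\bar P$ and $G$. Passing to an almost surely convergent subsequence proves singularity. ∎

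### B. Proof of Theorem 3.1, and a Lemma on Contrasts

We place these results here because Theorem 2.3 uses them.

**Proof of Theorem 3.1.** Suppose that $Z_a$ and $Z_b$ have the same distribution, and fix $q,u,v$. The variables
$$Y_n=q_n(Z_a,Z_b,Z_u,Z_v),\qquad Y_n'=q_n(Z_b,Z_a,Z_u,Z_v)$$
are Gaussian polynomials of degree at most four with the same law. Put $c_n^2=EY_n^2$. If $c_n=0$, the event $n|Y_n|<|Y_n'|$ is null. Otherwise, Chebyshev's inequality and (F2) give
$$\Pr\{n|Y_n|<|Y'_n|\}\le\Pr\{|Y_n'|>c_n\sqrt n\}+\Pr\{|Y_n|\le c_n/\sqrt n\}\le n^{-1}+Cn^{-1/8}.$$
By Fatou's lemma, (5) has probability zero. There are only countably many choices of $q,a,b,u,v$. ∎

Now consider scores whose pooled covariance matrix is bounded on $\ell^2$. As in (3), each $A_h$ is bounded and each $m_h-m_k$ lies in $\ell^2$. For a finitely supported vector $w\ne0$, put
$$q^w(Z_a,Z_b,Z_u,Z_v)=\sum_iw_i(U_i^{av}-U_i^{uv}),\qquad\vartheta(w)=\frac{\sum_iw_i\Delta_{ii}^{hk}}{|w|}.$$
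For a finitely supported symmetric matrix $w\ne0$, put $Q_w(x,y)=\sum_{i,j}w_{ij}x_iy_ix_jy_j$ and
$$q^w(Z_a,Z_b,Z_u,Z_v)=Q_w(\xi^a-\xi^v,\xi^b-\xi^u)-Q_w(\xi^a-\xi^b,\xi^u-\xi^v),$$
$$\vartheta(w)=\frac{\sum_{i,j}w_{ij}(\Delta^{hk}_{ij})^2}{|w|}.$$
Both statistics are polynomials in the increments, because
$$2(\xi_i^a-\xi_i^b)(\xi_i^u-\xi_i^v)=U_i^{av}+U_i^{bu}-U_i^{au}-U_i^{bv}. \tag{9}$$

**Lemma B.1.** *Let $Z_a,Z_u\sim\mathbb P_h$ and $Z_b,Z_v\sim\mathbb P_k$ be independent. Put $Y=q^w(Z_a,Z_b,Z_u,Z_v)$ and $Y'=q^w(Z_b,Z_a,Z_u,Z_v)$. Then, with $C$ not depending on $w$,*
$$EY^2\le C|w|^2,\qquad E\big(Y'+\vartheta(w)|w|\big)^2\le C|w|^2. \tag{10}$$
*If $\vartheta(w_n)\ge n^3$ for all large $n$, the contrast $(q^{w_n})$ separates $Z_a$ and $Z_b$ almost surely.*

*Proof.* Write $m=m_h-m_k$. A difference of two score sequences has second-moment matrix $2A_h$ or $2A_k$ within a population, and $M=A_h+A_k+mm^T$ across populations. All three matrices are at most $\kappa I$ for some $\kappa$.

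In the vector case, $EY=0$ and
$$EY'=\sum_iw_i(2A_k-M)_{ii}=-\vartheta(w)|w|-\sum_iw_im_i^2 .$$
The last sum is $O(|w|)$, and (8) bounds both variances by $C|w|^2$.

In the matrix case, let $x,y$ be independent Gaussian vectors with second-moment matrices $M_x,M_y\le\kappa I$. Then $EQ_w(x,y)=\langle w,M_x\circ M_y\rangle$. Moreover,
$$Q_w=x^T(w\circ yy^T)x,\qquad E(Q_w\mid y)=y^T(w\circ M_x)y .$$
Using (8) twice, together with $Ey_i^2y_j^2\le3\kappa^2$,
$$\operatorname{Var}Q_w\le2\kappa^2E|w\circ yy^T|^2+2\kappa^2|w\circ M_x|^2\le8\kappa^4|w|^2 .$$
Both terms of $Y$ have mean $\langle w,M\circ M\rangle$, so $EY=0$. On the other hand,
$$EY'=\langle w,4A_h\circ A_k-M\circ M\rangle=-\vartheta(w)|w|-\big\langle w,(2A_h+2A_k+mm^T)\circ mm^T\big\rangle .$$
The last term is $O(|w|)$, since the first factor has bounded entries and $|mm^T|<\infty$. This proves (10).

By (10) and the Borel–Cantelli lemma, almost surely $|Y_n|\le n|w_n|$ and $|Y_n'|\ge(n^3-n)|w_n|$ for all large $n$. These inequalities imply (5). ∎

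### C. Proof of Theorems 2.2 and 2.3

**Proof of Theorem 2.3(a).** Fix $h\ne k$, and write $\Delta=\Delta^{hk}$. Each row of $\Delta$ lies in $\ell^2$, so $S(\Delta^{>n})=\infty$ for every $n$.

If $\sum_i\Delta_{ii}^2=\infty$, let $w_n$ be the vector with entries $\Delta_{ii}$ for $n<i\le d_n$. Otherwise, let $w_n$ be the matrix with entries $\Delta_{ij}^2$ for $n<i,j\le d_n$. In both cases $\vartheta(w_n)=|w_n|$, and we choose $d_n$ so that this is at least $n^3$.

Let $\mathcal Q$ consist of these contrasts, one for each pair $h\ne k$. By (9), $\Psi_{\mathcal Q}$ is a function of $\mathcal D$. Under a proper labeling, every curve has a companion from its own population. So Lemma B.1 separates every two curves from different populations. By Theorem 3.1, no other pair is separated.

Note also that $q^{w_n}/|w_n|^2$ is a Baxter sequence. By (10), it tends to $0$ under one labeling and to $-1$ under another. ∎

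**Proof of Theorem 2.3(b) and (c).** The bounded symmetric matrices with $S<\infty$ form a linear space, which contains the Hilbert–Schmidt matrices. By (3),
$$A_h-I=\sum_k\pi_k\Delta^{hk}-\sum_k\pi_km_km_k^T,$$
so $S(A_h-I)<\infty$. Theorem 2.1 therefore applies to the scores under every labeling, always with the same reference law $G$. The increments are even functions of the scores, and A.2 gives $A_h\ge cI$. Part (c) follows.

For (b), suppose that $p_n\to L$ in probability under one labeling. By (F2), $E(p_n-L)^2\to0$ under that labeling. Theorem 2.1(b) transfers this first to $G$, and then to every other labeling. ∎

**Proof of Theorem 2.2.** Both possible labels of $Z_N$ give proper labelings. If $S(\Delta)=\infty$, assign $Z_N$ the label of its cluster in Theorem 2.3(a). In the other case, the two laws of $\mathcal D$ have the same null sets, by Theorem 2.3(c). ∎

### D. Proof of Theorem 3.2

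Put $\alpha_r=2^{-r}f(2^r)\le1$. Since $f$ is nondecreasing, $\sum_df(d)^2/d^3$ and $\sum_r\alpha_r^2$ converge or diverge together.

**Proof of (a).** Let $V_K=\sum_{r\le K}\alpha_r^2$ and
$$w_{ij}=\sum_{r\le K}\alpha_r2^{-r}1_{\{i,j\le2^r\}} .$$
By (9), $T_K(a,b;u,v)=4Q_w(\xi^a-\xi^b,\xi^u-\xi^v)$. So the statistic $q_n$ of the theorem is $4q^w$ with $K=K_n$. We have
$$|w|^2=\sum_{r,r'\le K}\alpha_r\alpha_{r'}2^{-|r-r'|}\le3V_K .$$
By (6), there are $c,C>0$, depending on the mixture, such that for all $h\ne k$,
$$\sum_{i,j}w_{ij}(\Delta_{ij}^{hk})^2=\sum_{r\le K}\alpha_r2^{-r}\sum_{i,j\le2^r}(\Delta^{hk}_{ij})^2\ge cV_K-C .$$
Since $V_{K_n}\ge n^8$, it follows that $\vartheta(w)\ge n^3$ for large $n$. Lemma B.1 separates curves from different populations, and Theorem 3.1 shows that no others are separated. ∎

**Proof of (b).** Take $\Delta$ as in (4), with $t_r^2=\alpha_{r+2}$ for $r\ge r_0$ and $t_r=0$ for $r<r_0$. If $r\ge r_0$ and $2^{r+1}\le d<2^{r+2}$, then
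$$\sum_{i,j\le d}\Delta_{ij}^2\ge2^rt_r^2=\tfrac14f(2^{r+2})\ge\tfrac14f(d).$$
Also $\|\Delta\|\le1$, and $S(\Delta)=2\sum_{r\ge r_0}\alpha_{r+2}^2$ tends to zero as $r_0\to\infty$.

For a sign sequence $s$, mix with equal weights the two laws of
$$Z=\sum_i\sqrt{\lambda_i}\,\xi_i\phi_i,\qquad\xi\sim N(0,I\pm\tfrac12s\Delta s).$$
Each of these mixtures has pooled covariance $\Sigma$ and belongs to $\mathcal M(\psi,f)$.

Choose $s$ uniformly at random. Under either labeling, the scores then have a law $\bar P$ with $m_a=0$ and $B_a=\pm\Delta/2$. By Proposition A.4, both laws are within $\delta/2$ of $G$ in total variation once $r_0$ is large. The curves are functions of the scores. So for any test, the sum of the two error probabilities has average at least $1-\delta$ over $s$. It is therefore at least $1-\delta$ for some $s$. ∎
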